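\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sH}{\mathsf{H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\LARGE \bf ReLU Policy Gradient for LQR:\\ Arbitrary Initialization Scales and Vector Systems}
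\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Policy gradient on a bias-free one-hidden-layer ReLU controller is known to solve scalar linear-quadratic regulation when the network is wide and its first layer is initialized much larger than its second. We remove the scale restriction and pass to vector systems. For scalar systems, one neuron per half-line whose input weight dominates its output weight suffices for stable training and geometric convergence, however often the other neurons change sign. For systems with any number of states and inputs, Gaussian process noise, and average cost, we show that at every Gaussian initialization scale a network of width $m$ remains stabilizing while its cost gap falls geometrically to $O(\log^2 m/m)$. For a random initialization with a small first layer, stability holds at all iterations and the weights converge to an exact realization of the Riccati controller. The last result rests on a proof that the infinite-horizon cost is locally subanalytic in the weights.
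\end{abstract}

\section{INTRODUCTION}

A controller trained by gradient descent should approach the optimum without destabilizing the plant on the way. For the linear-quadratic regulator (LQR) with a directly parameterized gain, both properties follow from coercivity and gradient dominance~\cite{fazel,hu}, and related guarantees hold for gradient flow on linear networks~\cite{oliveira}. Nonlinear policies are harder. The actor--critic theory of~\cite{wang} does not address closed-loop stability, and piecewise-linear policies can create suboptimal local minima of the LQR cost~\cite{chen}.

The closest work is that of Rodriguez-Gil and Uribe~\cite{rgu}. They prove stability and geometric convergence for a residual ReLU controller on a scalar plant. Their layers have initial variances $\beta/m$ and $\beta^{-2}/m$, with $\beta$ large and the width $m$ large depending on $\beta$. In that regime, the neurons that can change sign carry negligible mass. Their sequel~\cite{rgu2} treats constraints by a projected flow and a mirror iteration. It assumes that the input weight of \emph{every} neuron dominates its output weight, so no sign changes occur, and it is also scalar. With a vector state, the activation hyperplanes rotate and the policy is no longer described by a fixed list of gains.

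Supervised learning suggests what to expect. For symmetric data and odd targets, an infinitely wide ReLU network trains like a linear one~\cite{hajjar}, and two-layer linear networks converge geometrically on smooth gradient-dominated losses~\cite{zhang}. At finite width, convergence is known at every scale for nearly orthogonal inputs~\cite{dana}, and for a linear target learned by two neurons~\cite{tinaz}. Redundant neurons can make the rate polynomial~\cite{xu}. In all of these problems the data distribution is fixed, whereas a controller generates its own. \textit{We ask whether ReLU policy gradient needs a special initialization scale or a scalar state.} Writing $\Delta_k$ for the cost gap after $k$ steps of size $\eta$, we obtain
\begin{align*}
\text{\small(Scalar, any scale)}\quad &\Delta_k\le\varrho^k\Delta_0,\\
\text{\small(Vector, any scale)}\quad &\Delta_k\lesssim e^{-c\eta k}+(1+\eta k)\tfrac{\log m}{m},\\
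\text{\small(Vector, small first layer)}\quad &\Delta_k=o(1/k),
\end{align*}
on the ranges of $k$ specified below. The contributions are as follows.
\begin{itemize}
\item In the setting of~\cite{rgu}, we give a deterministic convergence condition that applies at every width $m\ge2$ and holds with high probability at every Gaussian scale. The key fact is that errors caused by sign changes do not accumulate.
\item For vector systems with Gaussian noise, we prove stability and a near-$1/m$ cost gap at every scale, with both layers trained and a step size independent of the width.
\item We prove a \L ojasiewicz inequality for the infinite-horizon cost. It yields stability at all iterations and exact convergence for vector systems.
\end{itemize}

Section~\ref{s:problem} contains the statements. Sections~\ref{s:land} and~\ref{s:weights} study the cost as a function of the controller and of the weights, and Section~\ref{s:proofs} completes the proofs.

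\section{PROBLEM FORMULATION AND MAIN RESULTS}\label{s:problem}

For a state $x\in\R^n$, an input in $\R^p$, and a fixed baseline gain $K_0$, let
\[
\mu_\theta(x)=K_0x+\sum_{j=1}^m v_j\,\sigma(w_j^\top x),\qquad \sigma(y)=\max\{y,0\}.
\]
Neuron $j$ is $z_j=(w_j,v_j)\in\R^{n+p}$, and $\|\theta\|^2=\sum_j|z_j|^2$. Given a cost $\cJ$ with optimal value $\cJ^\star$, all weights follow the exact gradient iteration
\begin{equation}\label{eq:gd}
\theta_{k+1}=\theta_k-\eta\nabla\cJ(\theta_k),\qquad \Delta_k\triangleq\cJ(\theta_k)-\cJ^\star.
\end{equation}
The \emph{Gaussian initialization of scale $(\alpha,\beta)$} draws independently
\begin{equation}\label{eq:init}
w_{j,0}\sim\cN(0,\beta I_n/m),\qquad v_{j,0}\sim\cN(0,\alpha I_p/m).
\end{equation}

\subsection{Scalar systems}

The setting of~\cite{rgu} has $n=p=1$, $x_{t+1}=ax_t+bu_t$, and
\[
\cJ=\E\sum\nolimits_{t\ge0}\gamma^t(qx_t^2+ru_t^2),\quad q,r>0,\ \gamma\in(0,1),
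\]
with the convention $\sigma'(0)=0$. Let $K^\star$ be the optimal gain.

\begin{assumption}\label{a:scalar}
We have $b\ne0$ and $\delta_0\triangleq1-\max\{|a+bK_0|,|a+bK^\star|\}>0$. The initial state has a finite second moment and takes each sign with positive probability.
\end{assumption}

Group~1 consists of the neurons with $w_j>0$, and group~2 of those with $w_j<0$. The slopes of $\mu_\theta$ on the positive and negative half-lines form the vector $\bK_\theta=(K_1,K_2)$, where $K_i-K_0$ is the sum of $w_jv_j$ over group~$i$. Put $\cK_\delta\triangleq\{\bK:\max_i|a+bK_i|\le1-\delta\}$.

Call neuron $j$ an \emph{anchor} if $|w_{j,0}|>|v_{j,0}|$, and \emph{free} otherwise. Let $\lambda_i$ be the sum of $w_{j,0}^2-v_{j,0}^2$ over the anchors in group~$i$.

\begin{theorem}\label{t:scalar}
Let Assumption~\ref{a:scalar} hold, $0<\delta'<\delta<\delta_0$, $0<\lambda\le M$, and $0\le F\le M$. Suppose that $\bK_{\theta_0}\in\cK_\delta$ and
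\begin{equation}\label{eq:hyp}
\min_i\lambda_i\ge\lambda,\quad \|\theta_0\|^2\le M,\quad \sum_{j\ \mathrm{free}}|z_{j,0}|^2\le F.
\end{equation}
Let $N$ and $\eta_0$ be as in Definition~\ref{d:const}. For every $0<\eta\le\eta_0$:

(i) (Stability) $\bK_{\theta_k}\in\cK_{\delta'}$ for all $k\ge0$.

(ii) (Geometric convergence) $\Delta_k\le\varrho^k\Delta_0$ for all $k\ge N$, where $\varrho\triangleq1-\eta\lambda\alpha_{\bK}$ and $\alpha_{\bK}$ is given in Lemma~\ref{l:scalar}. The weights converge to a realization of $K^\star$.

The numbers $N$ and $1/\eta_0$ do not depend on $m$ and are polynomially bounded in $M$ and $1/\lambda$.
\end{theorem}

One may always take $F=M$, so the free neurons are not required to be small.

\begin{corollary}\label{c:gauss}
Let Assumption~\ref{a:scalar} hold, fix $0<\delta'<\delta<\delta_0$, and initialize by~\eqref{eq:init} with any $\alpha,\beta>0$.

(i) Fix $\varepsilon\in(0,1)$ and let $Z,U$ be independent standard normals. With probability at least $1-Ce^{-cm}$, where $c,C>0$ do not depend on $m$, Theorem~\ref{t:scalar} applies with $M=2(\alpha+\beta)$, $F=\min\{M,4\alpha\}$, and
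\[
\lambda=\tfrac{1-\varepsilon}{2}\,\E\max\{\beta Z^2-\alpha U^2,0\}.
\]

(ii) Let $K_0\ne K^\star$ and $m\ge2$. The probability that, for all sufficiently small $\eta$, the gains stay in $\cK_{\delta'}$ and $\Delta_k\to0$ is at most $1-2^{1-m}$. It tends to this value when $\alpha=\beta^{-2}$ and $\beta\to\infty$.
\end{corollary}

\begin{remark}
The regime of~\cite[Thm.~1]{rgu} is $\alpha=\beta^{-2}$ with $\beta$ large. There Definition~\ref{d:const} gives $N=1$ and $\eta_0=\Theta(1/\beta)$, which is the order in~\cite{rgu} with a more conservative constant. The rate improves: $\lambda\sim(1-\varepsilon)\beta/2$ replaces a quantity that is below $(1-\varepsilon)\beta/24$.
\end{remark}

\subsection{Vector systems}

For arbitrary $n$ and $p$, consider $x_{t+1}=Ax_t+Bu_t+\xi_t$ with $x_0=0$, independent $\xi_t\sim\cN(0,\Sigma)$, and
\[
\cJ=\limsup_{T\to\infty}\frac1T\,\E\sum_{t<T}\bigl(x_t^\top Qx_t+u_t^\top Ru_t\bigr).
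\]
Again $K^\star$ denotes the optimal gain. Here we set $\sigma'(0)=1/2$. This choice affects the gradient only when a whole vector $w_j$ vanishes.

\begin{assumption}\label{a:vector}
$Q,R,\Sigma\succ0$, the matrix $A+BK_0$ has spectral radius less than one, and $K_0\ne K^\star$.
\end{assumption}

We identify a gain with its linear map and write $\|\psi\|_\infty=\sup_{|x|=1}|\psi(x)|$. Section~\ref{s:land} defines a \emph{safe set} $\cU$ of controllers from the problem data alone. Uniformly on $\cU$, the noise-free closed loop is globally exponentially stable and the noisy closed loop is geometrically ergodic.

\begin{theorem}\label{t:wide}
Let Assumption~\ref{a:vector} hold and fix any $\alpha,\beta>0$. There are $\eta_0,c,C>0$ with the following property. Let $0<\eta\le\eta_0$, $m\ge2$, and $C\log m/m\le\varepsilon\le c$. With probability at least $1-e^{-cm\varepsilon}$ under~\eqref{eq:init}, for all $0\le k\le\varepsilon^{-1/8}/\eta$:

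(i) (Stability) $\mu_{\theta_k}\in\cU$.

(ii) (Geometric approach)
\[
\Delta_k+\|\mu_{\theta_k}-K^\star\|_\infty^2\le C\bigl(e^{-c\eta k}+(1+\eta k)\varepsilon\bigr).
\]
\end{theorem}

With the smallest allowed $\varepsilon$ and $m$ large, the gap is $O(\log^2m/m)$ after $O(\eta^{-1}\log m)$ steps.

The next theorem removes both the error floor and the iteration limit. Given an orthonormal basis $o_1,\dots,o_p$ of $\R^p$, draw independently
\begin{equation}\label{eq:frame}
\begin{gathered}
w_{j,0}\sim\cN(0,\beta I_n/m),\quad \zeta_j\sim\cN(0,\alpha p/m),\\
i_j\sim\mathrm{Unif}\{1,\dots,p\},\quad\text{and set } v_{j,0}=\zeta_jo_{i_j}.
\end{gathered}
\end{equation}
This law has the same covariance as~\eqref{eq:init}, and equals~\eqref{eq:init} when $p=1$. Every entry of $v_j$ is still trained.

\begin{theorem}\label{t:exact}
Let Assumption~\ref{a:vector} hold and fix any $\alpha>0$. There is $\eta_0>0$ such that, for each $0<\eta\le\eta_0$ and almost every basis (every basis if $p=1$), there are $c>0$, $m_0$, and a positive function $\beta_0(\cdot)$ with the following property. If $m\ge m_0$ and $0<\beta\le\beta_0(m)$, then with probability at least $1-e^{-cm}$ under~\eqref{eq:frame}:

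(i) (Stability) $\mu_{\theta_k}\in\cU$ for all $k\ge0$.

(ii) (Exact convergence) $\theta_k\to\theta_\infty$ with $\mu_{\theta_\infty}(x)=K^\star x$ for all $x$, and $\Delta_k=o(1/k)$.
\end{theorem}

\begin{remark}
The process noise is used in the proofs, so Theorems~\ref{t:wide} and~\ref{t:exact} do not cover the noise-free vector problem. The threshold $\beta_0(m)$ comes from a continuity argument and is not explicit.
\end{remark}

\section{CONTROLLER-LEVEL LANDSCAPE}\label{s:land}

\subsection{Scalar systems}

We take the geometry of the two-gain cost from~\cite[Lemmas~1--2 and Eq.~(7)]{rgu}. Write $g=\nabla_{\bK}\cJ(\bK)$ and $\Delta=\cJ(\bK)-\cJ^\star$.

\begin{lemma}[\cite{rgu}]\label{l:scalar}
Under Assumption~\ref{a:scalar}, there are $\alpha_{\bK},c_{\bK}>0$ such that on every box $\cK_{\delta'}$ with $0<\delta'<\delta_0$:

(i) $g$ is $L$-Lipschitz for some $L\ge\alpha_{\bK}$;

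(ii) $\|g\|^2\ge2\alpha_{\bK}\Delta$ and $\Delta\ge c_{\bK}\|\bK-(K^\star,K^\star)\|^2$;

(iii) $g_i$ is a positive multiple of $K_i-\widehat K_i(\bK)$, for a number $\widehat K_i(\bK)$ with $|a+b\widehat K_i(\bK)|\le|a+bK^\star|$.
\end{lemma}

In particular, $\|g\|^2\le L^2\Delta/c_{\bK}$. Let $G$ and $D$ be the maxima over $\cK_{\delta'}$ of $L\sqrt{\Delta/c_{\bK}}$ and of $\max_i|K_i-K_0|$.

\subsection{Vector systems}

In the vector arguments, $c$ and $C$ denote positive constants that may change from line to line. In this section they depend only on the problem data.

On stabilizing gains, $\cJ(K)=\operatorname{tr}(P_K\Sigma)$, where
\[
P_K=Q+K^\top RK+(A+BK)^\top P_K(A+BK).
\]
By~\cite{fazel,hu}, the set $\cS$ of stabilizing gains with $\cJ(K)\le\cJ(K_0)$ is compact, and for some $c_0>0$,
\begin{equation}\label{eq:pl}
\|\nabla\cJ(K)\|_F^2\ge c_0\,(\cJ(K)-\cJ^\star),\qquad K\in\cS.
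\end{equation}

Let $\cH$ be the space of Borel maps $\psi:\R^n\to\R^p$ that are positively homogeneous of degree one and have $\|\psi\|_\infty<\infty$. The norms $\|\cdot\|_1\le\|\cdot\|_2$ refer to the uniform probability measure on the unit sphere. Put $\cA_\mu(x)\triangleq Ax+B\mu(x)$ and $|x|_K^2\triangleq x^\top P_Kx$. By compactness of $\cS$, there are $r_0>0$ and $\kappa<1$ such that
\begin{equation}\label{eq:contract}
K\in\cS,\ \|\mu-K\|_\infty<2r_0\ \Longrightarrow\ |\cA_\mu(x)|_K\le\kappa|x|_K.
\end{equation}
The safe set $\cU$ consists of all $\mu\in\cH$ at $\|\cdot\|_\infty$-distance less than $2r_0$ from $\cS$.

Let $\varphi$ be the noise density. The transition operator of the closed loop is $\Pi_\mu f=(\varphi*f)\circ\cA_\mu$. Harris' theorem~\cite{hairer} states that a geometric drift condition for a function $V$, together with a minorization on a large enough sublevel set, gives a unique invariant law and geometric convergence in the $(1+V)$-weighted supremum norm. Its constants depend only on those of the two conditions. By~\eqref{eq:contract} and positivity of $\varphi$, both conditions hold uniformly on $\cU$ with $V=|x|_K^s$, for each $s\ge2$. Hence the invariant density $\rho_\mu$ has uniformly bounded moments, and $|f(x)|\le(1+|x|)^s$ implies
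\begin{equation}\label{eq:harris}
|\Pi_\mu^tf(x)-\rho_\mu(f)|\le C_se^{-c_st}(1+|x|)^s,
\end{equation}
where $\rho_\mu(f)=\int f\rho_\mu$.

\begin{lemma}\label{l:exp}
For each $\mu\in\cU$ there is a linear functional $\Lambda_\mu$ on $\cH$ with the following properties, where $e=\mu-K^\star$.

(i) (Growth) $c\|e\|_2^2\le\cJ(\mu)-\cJ^\star\le C\|e\|_2^2$, and $|\Lambda_\mu\psi|\le C\|e\|_\infty\|\psi\|_1$ for all $\psi\in\cH$.

(ii) (Expansion) For $\mu'=\mu+\psi\in\cU$, the remainder $\mathcal R(\mu,\mu')\triangleq\cJ(\mu')-\cJ(\mu)-\Lambda_\mu\psi$ satisfies
\[
(c-C\|e\|_\infty)\|\psi\|_2^2\le\mathcal R(\mu,\mu')\le C\|\psi\|_2^2.
\]

(iii) (Near linear policies) Let $K\in\cS$. Then $\Lambda_K$ vanishes on even maps, and $\Lambda_KE=\langle\nabla\cJ(K),E\rangle$ for matrices $E$. If $\|\mu-K\|_\infty<r_0$ and $\nu=\|\mu-K\|_2$, then
\[
|(\Lambda_\mu-\Lambda_K)\psi|\le C\nu\bigl(\|\psi\|_2+\nu\|\psi\|_\infty\bigr).
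\]
\end{lemma}

\begin{proof}
\emph{Smoothing estimates.} Say that $f$ has \emph{size} $\tau$ if $|f(x)|\le(1+|x|)^s\bar f(x/|x|)$ with $\|\bar f\|_1\le C\tau$, where $s$ depends only on $n$. For every $s$, the function $\varphi(y-x)$ and its derivatives up to order two are bounded by $C_s(1+|y|)^s(1+|x|)^{-s}$. This has two consequences.

First, $\rho_\mu(x)=\int\varphi(x-\cA_\mu(y))\rho_\mu(y)\,dy$ is at most $C_s(1+|x|)^{-s}$ for every $s$. It is at least $c$ on the unit ball, because half of the mass of $\rho_\mu$ lies in a fixed ball. Thus $|\rho_\mu(f)|\le C\tau$ when $f$ has size $\tau$, and $\rho_\mu(|\psi|^2)$ is comparable to $\|\psi\|_2^2$ on $\cH$.

Second, if $f$ has size $\tau$, then $\varphi*f$, its first two derivatives, and $\Pi_\mu f$ are bounded by $C\tau$ times a fixed power of $1+|x|$. Let
\[
h=\sum\nolimits_{t\ge0}\bigl(\Pi_\mu^tf-\rho_\mu(f)\bigr),\qquad \sH_f=\varphi*h.
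\]
Applying~\eqref{eq:harris} to $\Pi_\mu f$ shows that $\sH_f$ and its first two derivatives obey a bound of the same form. Integrating $h-\Pi_\mu h=f-\rho_\mu(f)$ against $\rho_{\mu'}$ gives the usual performance-difference identity
\begin{equation}\label{eq:pd}
\rho_{\mu'}(f)-\rho_\mu(f)=\rho_{\mu'}\bigl(\sH_f\circ\cA_{\mu'}-\sH_f\circ\cA_\mu\bigr).
\end{equation}
By the mean value theorem, the right side is $O(\tau\|\mu'-\mu\|_1)$.

\emph{(i).} Let $R^\star=R+B^\top P_{K^\star}B$. Completing the square in the Riccati equation and integrating against $\rho_\mu$ gives $\cJ(\mu)-\cJ^\star=\rho_\mu(f)$ with $f=e^\top R^\star e$. This proves the first claim. As $\cU$ is bounded, $f$ has size $\|e\|_\infty$. Define
\[
q_\mu=2R^\star e+B^\top(\nabla\sH_f)\circ\cA_\mu,\qquad \Lambda_\mu\psi=\rho_\mu(q_\mu^\top\psi).
\]
The function $q_\mu^\top\psi$ has size $\|e\|_\infty\|\psi\|_1$, which proves the second claim.

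\emph{(ii).} Identity~\eqref{eq:pd} and Taylor's formula for $\sH_f$ give
\begin{align*}
\cJ(\mu')-\cJ(\mu)={}&\rho_{\mu'}(\psi^\top R^\star\psi)+\rho_{\mu'}(q_\mu^\top\psi)\\
&+O(\|e\|_\infty\|\psi\|_2^2).
\end{align*}
Applying~\eqref{eq:pd} to $q_\mu^\top\psi$ replaces the second term by $\Lambda_\mu\psi$, with error $O(\|e\|_\infty\|\psi\|_1^2)$.

\emph{(iii).} Since the noise is symmetric, $\mu$ and $x\mapsto-\mu(-x)$ have the same cost. So $\cJ(K+t\psi)=\cJ(K-t\psi)$ for even $\psi$, and both claims about $\Lambda_K$ follow from (ii). If $t>0$ and $t\|\psi\|_\infty\le r_0$, then
\begin{align*}
t(\Lambda_\mu-\Lambda_K)\psi={}&\mathcal R(K,\mu+t\psi)-\mathcal R(K,\mu)\\
&-\mathcal R(\mu,\mu+t\psi),
\end{align*}
which is $O(\nu^2+t^2\|\psi\|_2^2)$. Take $t=\nu/(\|\psi\|_2+\nu\|\psi\|_\infty/r_0)$, or let $t\to0$ if $\nu=0$.
\end{proof}

\section{WEIGHT-SPACE GEOMETRY AND TRAINING DYNAMICS}\label{s:weights}

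\subsection{Scalar systems}

Write $\bK_t=\bK_{\theta_t}$ and $g_t=\nabla_{\bK}\cJ(\bK_t)$. One step maps a neuron $z=(w,v)$ to $(w',v')=(w-sv,\,v-sw)$, where $s=\eta g_{i,t}$ in group~$i$ and $s=0$ if $w=0$. Hence
\begin{equation}\label{eq:neuron}
\begin{gathered}
w'\pm v'=(1\mp s)(w\pm v),\\
w'v'=wv-s|z|^2+s^2wv.
\end{gathered}
\end{equation}
In particular, $w^2-v^2$ is multiplied by $1-s^2$. This is the discrete form~\cite{rgu} of the balance law of~\cite{du}.

In the next two lemmas we assume~\eqref{eq:hyp} and that, for some $l\ge0$,
\begin{equation}\label{eq:standing}
\bK_0,\dots,\bK_l\in\cK_{\delta'},\quad \eta G\le\tfrac1{16},\quad \sum_{t\le l}\eta^2\|g_t\|^2\le\tfrac1{16}.
\end{equation}
By~\eqref{eq:neuron}, each anchor then stays in its group through time $l+1$ and retains at least $15/16$ of its imbalance $w^2-v^2$. Set
\[
H\triangleq8M(D+M)/\lambda^2,\quad \bar M\triangleq8H^2M,\quad \bar F\triangleq8H^2F.
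\]

\begin{lemma}\label{l:mass}
Every neuron satisfies $|z_{j,t}|^2\le8H^2|z_{j,0}|^2$ for $t\le l+1$. Moreover, $\|\bK_{t+1}-\bK_t\|\le\eta\bar M\|g_t\|$ for $t\le l$.
\end{lemma}

\begin{proof}
If a step changes the sign of $w$, then $|w|,|w'|\le|sv|$ and $|v'|\ge(1-s^2)|v|$. So $|w'|\le|v'|/2$. Since $|w^2-v^2|$ never increases, the new state satisfies $|z'|^2\le2(v'^2-w'^2)\le2|z_0|^2$.

Fix $i$, and put $y^\pm=w\pm v$ and $U_t^\pm=\prod_{\tau<t}(1\mp\eta g_{i,\tau})$. The product $U_t^+U_t^-$ is nonincreasing and at least $15/16$. A neuron in group~$i$ at time $t\le l$ has been there since a time $\tau$ that is either $0$ or immediately follows a sign change. Therefore
\begin{equation}\label{eq:entry}
y_t^\pm=y_\tau^\pm\,U_t^\pm/U_\tau^\pm,\qquad |z_\tau|^2\le2|z_0|^2.
\end{equation}
Suppose that $U_t^+=\max_{\tau\le t}U_\tau^+$. Then $U_t^-\le U_\tau^-$ for all $\tau\le t$, so the sum of $(y_t^-)^2$ over group~$i$ is at most $4M$. Because $(y^+)^2-(y^-)^2=4wv$, the sum of $(y_t^+)^2$ is at most $4(D+M)$. On the anchors of group~$i$, Cauchy--Schwarz gives
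\[
\lambda^2\le\Bigl(\sum y_0^+y_0^-\Bigr)^2\le2M\sum(y_0^+)^2.
\]
Hence $(U_t^+)^2\le H$. This holds at every running maximum, and so for all $t\le l$. Symmetrically, $(U_t^-)^2\le H$. It follows that $(U_t^\pm)^{-2}\le2H$, and~\eqref{eq:entry} gives $|z_t|^2\le4H^2|z_0|^2$. If $w_t=0$, then $|z_t|^2=|w_t^2-v_t^2|\le|z_0|^2$. One more step multiplies $|z|^2$ by less than $2$.

Finally, the contribution of a neuron to $\bK$ is continuous in $z$, with derivative of norm $|z|$ away from $w=0$. The neuron moves by at most $\eta\|g_t\||z_t|$. Summing over neurons gives the last claim.
\end{proof}

The analysis in~\cite{rgu} charges an error for sign changes at every step. The next lemma charges it only once on an interval of any length.

\begin{lemma}\label{l:once}
Let $k<k'\le l+1$ and $\varsigma\in\{\pm1\}$. If $\varsigma g_{i,t}\ge0$ for $k\le t<k'$, then
\[
\varsigma(K_{i,k'}-K_{i,k})\le-\tfrac78\eta\lambda\sum_{t=k}^{k'-1}|g_{i,t}|+\eta\bar F\max_{k\le t<k'}\|g_t\|.
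\]
\end{lemma}

\begin{proof}
The symmetries $(w,v)\mapsto(-w,-v)$ and $(v,g)\mapsto(-v,-g)$ of the neuron update reduce the claim to $i=1$ and $\varsigma=1$. A neuron contributes $\pi=v\sigma(w)$ to $K_1$. If $w>0$, then $0\le s\le1/16$ and~\eqref{eq:neuron} gives
\begin{equation}\label{eq:drop}
w'v'\le wv-\tfrac{31}{32}\,s|z|^2.
\end{equation}
Summing over the anchors yields the first term, since $\frac{31}{32}\cdot\frac{15}{16}\ge\frac78$.

Now take a free neuron. If $\pi_k<0$, then $w>0>v$. This sign pattern persists on the interval, so $\pi_{k'}\le\pi_k$ by~\eqref{eq:drop}.

Suppose instead that $\pi_k\ge0$. A step from $w\ge0$ gives $\pi'\le\max\{\pi,0\}$. A step from $w<0$ gives $\pi'=0$ unless the neuron enters group~1. In that case $0<w'\le|sv|$ and $0<sw/v<s^2$, so $|v'|\le|v|$ and $\pi'\le|s|v^2$. By induction,
\[
\pi_{k'}\le\max\Bigl\{\pi_k,\ \max_{k\le t<k'}\eta\|g_t\|v_t^2\Bigr\}.
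\]
In both cases $\pi_{k'}-\pi_k\le\max_t\eta\|g_t\|v_t^2$. Sum over the free neurons and apply Lemma~\ref{l:mass}.
\end{proof}

\subsection{Vector systems}

Backpropagation gives
\[
\nabla_{z_j}\cJ(\theta)=\sM(\Gamma_j)z_j,\qquad \sM(\Gamma)\triangleq\begin{bmatrix}0&\Gamma^\top\\ \Gamma&0\end{bmatrix},
\]
where $\langle\Gamma_j,E\rangle=\Lambda_{\mu_\theta}\bigl(x\mapsto\sigma'(w_j^\top x)Ex\bigr)$ for $E\in\R^{p\times n}$. The map $\sigma'(w^\top x)Ex-Ex/2$ is even in $x$, which is the symmetry used in~\cite{hajjar}. By Lemma~\ref{l:exp}(iii), for $K\in\cS$ and $\|\mu_\theta-K\|_\infty<r_0$,
\begin{equation}\label{eq:half}
\|\Gamma_j-\tfrac12\nabla\cJ(K)\|_F\le C\|\mu_\theta-K\|_2\quad\text{for every }j.
\end{equation}

\begin{lemma}\label{l:rem}
Let $\theta'=\theta+d$ with $d_j=(d_j^w,d_j^v)$, and define $\omega\in\cH$ by
\[
(\mu_{\theta'}-\mu_\theta-\omega)(x)=\sum_j\sigma'(w_j^\top x)\bigl(v_jd_j^{w\top}+d_j^vw_j^\top\bigr)x.
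\]
Then $\langle\nabla\cJ(\theta),d\rangle=\Lambda_{\mu_\theta}(\mu_{\theta'}-\mu_\theta-\omega)$ whenever $\mu_\theta\in\cU$. Both $\|\mu_{\theta'}-\mu_\theta\|_\infty$ and $\|\omega\|_\infty$ are at most $C(\|\theta\|+\|\theta'\|)\|d\|$, and
\[
\|\omega\|_1\le\|d\|^2+C\sum_j|v_j'||d_j|\min\{1,|d_j|/|w_j'|\},
\]
where the minimum is $1$ if $w_j'=0$.
\end{lemma}

\begin{proof}
The gradient identity restates the definition of $\Gamma_j$. The supremum bounds follow from Cauchy--Schwarz. For $|x|=1$, neuron $j$ contributes to $\omega(x)$ the vector
\[
\sigma'(w_j^\top x)\,d_j^vd_j^{w\top}x+v_j'\bigl[\sigma'(w_j'^\top x)-\sigma'(w_j^\top x)\bigr]w_j'^\top x.
\]
The bracket vanishes unless $|w_j'^\top x|\le|d_j|$. This subset of the sphere has measure at most $\min\{1,C|d_j|/|w_j'|\}$.
\end{proof}

Let $\Theta$ be the open set on which $\mu_\theta\in\cU$ and all $w_j\ne0$. For $\theta,\theta'\in\Theta$, Lemmas~\ref{l:exp} and~\ref{l:rem} give
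\begin{multline}\label{eq:smooth}
|\cJ(\theta')-\cJ(\theta)-\langle\nabla\cJ(\theta),d\rangle|\le C\|d\|^2\Bigl[\|\theta\|^2+\|\theta'\|^2\\
+\|\mu_\theta-K^\star\|_\infty\bigl(1+\max_j|v_j'|/|w_j'|\bigr)\Bigr].
\end{multline}
This two-sided bound is locally uniform, so $\cJ$ has a locally Lipschitz gradient on $\Theta$. By~\eqref{eq:half}, the update~\eqref{eq:gd} is also continuous at every $\theta$ with $\mu_\theta=K_0$.

Estimate~\eqref{eq:half} suggests comparing the iterates with a linear network. Let $\Sigma_z=\diag(\beta I_n,\alpha I_p)$ and $\Phi_0=I$, and define
\begin{equation}\label{eq:ref}
\begin{aligned}
\bar K_k&=K_0+\tfrac12(\Phi_k\Sigma_z\Phi_k^\top)^{vw},\qquad g_k=\nabla\cJ(\bar K_k),\\
\Phi_{k+1}&=\bigl(I-\eta\sM(g_k/2)\bigr)\Phi_k,
\end{aligned}
\end{equation}
where superscripts denote blocks. The following proof adapts the conservation argument of~\cite{zhang} to a cost that is finite only on stabilizing gains.

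\begin{proposition}\label{p:linear}
For $\alpha>0$ and $\beta\ge0$, there are $\eta_0,c,C>0$ such that, for all $0<\eta\le\eta_0$ and $k\ge0$,
\begin{gather*}
\cJ(\bar K_k)-\cJ^\star\le(1-c\eta)^k(\cJ(K_0)-\cJ^\star),\\
\|\bar K_k-K^\star\|_F+\|g_k\|_F\le Ce^{-c\eta k},\qquad\|\Phi_k^{\pm1}\|\le C.
\end{gather*}
Moreover, $\Phi_k$ converges to a limit $\Phi_\infty$.
\end{proposition}

\begin{proof}
Assume that the first bound holds through time $k$ with $c=\alpha c_0/16$. Then $\bar K_t\in\cS$ for $t\le k$. By Lemma~\ref{l:exp}(i), $\|\bar K_t-K^\star\|_F+\|g_t\|_F\le Ce^{-c\eta t/2}$. So $\eta\sum_{t\le k}\|g_t\|_F\le C$ and $\|\Phi_t^{\pm1}\|\le C$ for $t\le k+1$, with $C$ independent of $k$ and of small $\eta$.

The matrix $S=\diag(I_n,-I_p)$ anticommutes with every $\sM(\Gamma)$. Therefore
\[
\|\Phi_k^\top S\Phi_k-S\|\le C\eta^2\sum\nolimits_{t<k}\|g_t\|_F^2\le C\eta\le\tfrac12.
\]
The lower right block shows that all singular values of the square matrix $\Phi_k^{vv}$ are at least $1/\sqrt2$. Let $W$ and $V$ be the first $n$ and last $p$ rows of $\Phi_k\Sigma_z^{1/2}$. Then $VV^\top\succeq\alpha I/2$, and
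\[
\bar K_{k+1}-\bar K_k=-\tfrac\eta4(g_kWW^\top+VV^\top g_k)+\tfrac{\eta^2}8g_kWV^\top g_k.
\]
For small $\eta$, the new gain lies in $\cU$, and by Lemma~\ref{l:exp}(ii) the cost drops by at least $(\eta\alpha/8-C\eta^2)\|g_k\|_F^2\ge\eta\alpha\|g_k\|_F^2/16$. Now~\eqref{eq:pl} closes the induction. Halving $c$ gives the stated bounds, and the increments of $\Phi_k$ are summable.
\end{proof}

Gradient dominance over gains does not describe the weights near a redundant realization of $K^\star$. We use subanalyticity instead. Recall that a set is \emph{semianalytic} if it is locally defined by finitely many analytic equations and inequalities, and that projections of compact semianalytic sets are \emph{subanalytic}. This route to convergence was taken in~\cite{eberle} for ReLU regression with fixed piecewise-polynomial data. Here the difficulty is that the state distribution depends on the weights through a fixed-point equation.

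\begin{proposition}\label{p:sub}
Let $\mathcal B$ be a closed ball of weights on which $\|\mu_\theta-K^\star\|_\infty<2r_0$. The graph of $\cJ$ over $\mathcal B$ is compact and subanalytic.
\end{proposition}

\begin{proof}
\emph{Step 1: describing a policy by cones.} A \emph{subdivision} for $\theta$ is a finite list $\mathsf s=(X_\ell,U_\ell,\delta_\ell)_\ell$, with $X_\ell\in\R^{n\times n}$, $U_\ell\in\R^{p\times n}$, and $\delta_\ell=|\det X_\ell|$, such that:
\begin{itemize}
\item the columns of each $X_\ell$ have unit $\ell^1$ norm and lie in a common closed orthant;
\item the cones $X_\ell\R_+^n$ cover $\R^n$ and have disjoint interiors;
\item $\mu_\theta(X_\ell t)=U_\ell t$ for all $t\in\R_+^n$.
\end{itemize}
To construct one, cut $\R^n$ by the coordinate hyperplanes and the activation hyperplanes, and triangulate each cell using its extreme rays. The length of this list is bounded in terms of $m$ and $n$.

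Fix a length, and let $Z$ be the set of pairs $(\theta,\mathsf s)$ with $\theta\in\mathcal B$ and $\mathsf s$ a subdivision for $\theta$ of that length. It is semialgebraic by the Tarski--Seidenberg theorem, and it is bounded. It is also closed. Indeed, $|X_\ell t|_1=|t|_1$ on $\R_+^n$, so covering passes to limits, and an overlap of interiors persists under perturbation. Singular $X_\ell$ are allowed.

We show that near each $(\theta^\circ,\mathsf s^\circ)\in Z$, the cost agrees on $Z$ with an analytic function of $\mathsf s$. Then $\{(\theta,\mathsf s,\cJ(\theta)):(\theta,\mathsf s)\in Z\}$ is compact and semianalytic. Projecting, and taking the union over finitely many lengths, proves the proposition.

\emph{Step 2: a holomorphic family of operators.} Write $|\cdot|_\star=|\cdot|_{K^\star}$. The noise density is entire, and for some $c_1,c_2>0$,
\[
|\varphi(y)|\le C\exp(-c_1|\re y|_\star^2+c_2|\im y|^2).
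\]
Fix $\kappa_1\in(\kappa,1)$ and put $c_3=c_1\kappa_1(1-\kappa_1)$. Let $\mathcal X$ be the Banach space of entire functions on $\mathbb C^n$ with finite norm
\[
\|f\|_{\mathcal X}=\sup_y|f(y)|\exp(c_3|\re y|_\star^2-3c_2|\im y|^2).
\]
It contains $\varphi$. For arbitrary complex $\mathsf s$ near $\mathsf s^\circ$, with the $\delta_\ell$ treated as independent variables, set $Y_\ell=AX_\ell+BU_\ell$ and
\[
T_{\mathsf s}f(y)=\sum_\ell\delta_\ell\int_{\R_+^n}\varphi(y-Y_\ell t)f(X_\ell t)\,dt.
\]
By $|u+u'|_\star^2\le|u|_\star^2/\kappa_1+|u'|_\star^2/(1-\kappa_1)$, the integrand is bounded in modulus by
\[
C\|f\|_{\mathcal X}\exp\bigl(-\tfrac{c_3}{\kappa_1}|\re y|_\star^2+2c_2|\im y|^2+E_\ell(t)\bigr),
\]
where
\begin{align*}
E_\ell(t)={}&c_3\kappa_1^{-2}|\re Y_\ell t|_\star^2-c_3|\re X_\ell t|_\star^2\\
&+2c_2|\im Y_\ell t|^2+3c_2|\im X_\ell t|^2.
\end{align*}
At $\mathsf s^\circ$, the contraction~\eqref{eq:contract} and $|X_\ell t|_1=|t|_1$ give $E_\ell(t)\le-c|t|^2$ on $\R_+^n$. This persists in a complex neighborhood of $\mathsf s^\circ$.

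Thus $T_{\mathsf s}$ is uniformly bounded on $\mathcal X$. Each value $T_{\mathsf s}f(y)$ is holomorphic in $\mathsf s$, so Cauchy's estimates make $T_{\mathsf s}$ holomorphic in operator norm. Since $c_3/\kappa_1>c_3$ and $2c_2<3c_2$, the weighted modulus of $T_{\mathsf s}f$ tends to zero at infinity, uniformly on the unit ball of $\mathcal X$. By Montel's theorem, $T_{\mathsf s}$ is compact.

\emph{Step 3: the invariant density.} Let
\[
S_{\mathsf s}f=f-T_{\mathsf s}f+\varphi\int_{\R^n}f.
\]
For $(\theta,\mathsf s)\in Z$, the operator $T_{\mathsf s}$ is the adjoint of $\Pi_{\mu_\theta}$ and preserves integrals. If $S_{\mathsf s}f=0$, then $\int f=0$ and $T_{\mathsf s}f=f$, so $f=0$ by~\eqref{eq:harris}. By the Fredholm alternative, $S_{\mathsf s^\circ}$ is invertible. Hence $f_{\mathsf s}=S_{\mathsf s}^{-1}\varphi$ is holomorphic in $\mathsf s$ near $\mathsf s^\circ$.

On $Z$ we have $\int f_{\mathsf s}=1$ and $T_{\mathsf s}f_{\mathsf s}=f_{\mathsf s}$, so $f_{\mathsf s}=\rho_{\mu_\theta}$. Consequently,
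\[
\cJ(\theta)=\sum_\ell\delta_\ell\!\int_{\R_+^n}\!t^\top(X_\ell^\top QX_\ell+U_\ell^\top RU_\ell)t\;f_{\mathsf s}(X_\ell t)\,dt.
\]
The right side is holomorphic near $\mathsf s^\circ$, because $|f_{\mathsf s}(X_\ell t)|\le Ce^{E_\ell(t)}$ there. Its real part is the required analytic function.
\end{proof}

\begin{lemma}\label{l:trap}
There is $c_*>0$, depending only on the problem data, with the following property. Let $\theta^\circ\in\Theta$, $\mu_{\theta^\circ}=K^\star$, and $0<\eta\le c_*/(1+\|\theta^\circ\|^2)$. Given a neighborhood of $\theta^\circ$, iterates started sufficiently close to $\theta^\circ$ stay in it, converge to a realization of $K^\star$, and satisfy $\Delta_k=o(1/k)$.
\end{lemma}

\begin{proof}
A continuous subanalytic function $f$ on a closed domain, which is $C^1$ near a critical point $\theta^\circ$, satisfies $\|\nabla f\|\ge c|f-f(\theta^\circ)|^\iota$ near $\theta^\circ$ for some $\iota<1$~\cite[Thm.~3.1]{bolte}. By Proposition~\ref{p:sub} this applies to $\cJ$. We may take $\iota>1/2$, and here $c$ and $\iota$ depend on $\theta^\circ$. The rest is the trapping argument of~\cite{absil}.

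Near $\theta^\circ$, the bracket in~\eqref{eq:smooth} is at most $2(1+\|\theta^\circ\|^2)$ and the steps are small. So, for a suitable $c_*$ and $\theta_k$ in a small ball around $\theta^\circ$,
\[
\Delta_{k+1}\le\Delta_k-\tfrac\eta2\|\nabla\cJ(\theta_k)\|^2.
\]
If $\Delta_k=0$, the iteration stops. Otherwise, concavity of $t^{1-\iota}$ gives
\[
\|\theta_{k+1}-\theta_k\|\le\frac{2}{c(1-\iota)}\bigl(\Delta_k^{1-\iota}-\Delta_{k+1}^{1-\iota}\bigr).
\]
The path length is therefore $O(\Delta_0^{1-\iota})$. Iterates started close enough to $\theta^\circ$ never leave the ball, and they converge. Finally, $\Delta_{k+1}\le\Delta_k-\frac12\eta c^2\Delta_k^{2\iota}$ gives $\Delta_k=O(k^{-1/(2\iota-1)})=o(1/k)$. Lemma~\ref{l:exp}(i) identifies the limiting controller as $K^\star$.
\end{proof}

\section{INITIALIZATION AND PROOFS OF THE THEOREMS}\label{s:proofs}

\begin{definition}\label{d:const}
For the scalar problem, let $B_*\triangleq1+2G/(\lambda\alpha_{\bK})$, $N\triangleq\max\{1,\lceil12\bar F/\lambda\rceil\}$, and
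\[
\eta_0\triangleq\min\Bigl\{\frac1{NG},\ \frac1{16GB_*},\ \frac{\delta-\delta'}{2|b|G\bar M},\ \frac{\lambda}{224NL\bar M^2}\Bigr\}.
\]
\end{definition}

Since $\alpha_{\bK}\le L$ and $\lambda\le\bar M$, the last entry ensures that $\varrho\in(0,1)$.

\subsection{Proof of Theorem~\ref{t:scalar}}

Assume that $\bK_t\in\cK_{\delta'}$ for $t\le l$, and that $\Delta_t\le\varrho^t\Delta_0$ for $N\le t\le l$. This holds for $l=0$. We prove it for $l+1$.

\emph{Step 1: accumulated gradient.} For $t\le l$ we have $\|g_t\|\le G$, and $\|g_t\|\le G\varrho^{t/2}$ once $t\ge N$. Hence
\[
\eta\sum\nolimits_{t\le l}\|g_t\|\le\eta NG+\eta G/(1-\sqrt\varrho)\le B_*.
\]
As $\eta GB_*\le1/16$, condition~\eqref{eq:standing} holds.

\emph{Step 2: stability.} The interval $\mathcal I=\{K:|a+bK|\le1-\delta\}$ contains $K_{i,0}$ and every $\widehat K_i$. Suppose that $K_{i,l+1}>\max\mathcal I$, and let $k\le l$ be the last time with $K_{i,k}\le\max\mathcal I$. By Lemma~\ref{l:scalar}(iii), $g_{i,t}>0$ for $k<t\le l$. Apply Lemma~\ref{l:mass} to step $k$ and Lemma~\ref{l:once} to the later steps, if any. This gives
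\[
K_{i,l+1}-\max\mathcal I\le\eta G(\bar M+\bar F)\le(\delta-\delta')/|b|.
\]
The lower endpoint is symmetric. Thus $\bK_{l+1}\in\cK_{\delta'}$.

\emph{Step 3: descent over a window.} Assume that $l+1\ge N$. Put $k=0$ if $l+1<2N$, and $k=l+1-N$ otherwise. Then $T=l+1-k$ lies in $[N,2N)$, and $\Delta_k\le\varrho^k\Delta_0$. Write $g=g_k$ and $\epsilon=4N\eta L\bar M\le\lambda/(56\bar M)$.

Lemma~\ref{l:mass} gives $\|g_{t+1}-g_t\|\le\eta L\bar M\|g_t\|$. So, for $k\le t\le l$,
\[
\|g_t-g\|\le\bigl((1+\eta L\bar M)^{2N}-1\bigr)\|g\|\le\epsilon\|g\|.
\]
In particular, $u=\bK_{l+1}-\bK_k$ satisfies $\|u\|\le2T\eta\bar M\|g\|$. We claim that for $i=1,2$,
\[
g_iu_i\le-\tfrac78T\eta\lambda g_i^2+3T\eta\epsilon\bar M\|g\|^2+2\eta\bar F|g_i|\|g\|.
\]
If $|g_i|>\epsilon\|g\|$, then $g_{i,t}$ keeps its sign on the window, and the claim follows from Lemma~\ref{l:once}. Otherwise it follows from $g_iu_i\le2T\eta\epsilon\bar M\|g\|^2$ and $\lambda g_i^2\le\epsilon\bar M\|g\|^2$.

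We also have $\frac L2\|u\|^2\le T\eta\epsilon\bar M\|g\|^2$. Smoothness on the convex set $\cK_{\delta'}$ and gradient dominance now give
\begin{align*}
\Delta_{l+1}&\le\Delta_k-T\eta\bigl(\tfrac78\lambda-7\epsilon\bar M-3\bar F/N\bigr)\|g\|^2\\
&\le\Delta_k-\tfrac12T\eta\lambda\|g\|^2\\
&\le(1-T\eta\lambda\alpha_{\bK})\Delta_k\le\varrho^T\Delta_k.
\end{align*}
This closes the induction. The weights travel a total distance of at most $\bar M^{1/2}B_*$, so they converge. The limiting gains equal $K^\star$ by Lemma~\ref{l:scalar}(ii). \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{c:gauss}}

(i) The quantities $K_{i,0}-K_0$, $\lambda_i$, $\|\theta_0\|^2$, and $\sum_jv_{j,0}^2$ are averages of $m$ independent sub-exponential variables whose laws do not depend on $m$. Their means are $0$, $\lambda/(1-\varepsilon)$, $\alpha+\beta$, and $\alpha$. A free neuron has $|z|^2\le2v^2$. The claim follows from Bernstein's inequality~\cite{vershynin}.

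(ii) Let $\varsigma$ be the sign of $K^\star-K_0$. With probability $2^{1-m}$, all the numbers $w_{j,0}+\varsigma v_{j,0}$ have the same sign. By~\eqref{eq:neuron}, this persists while the gains stay in $\cK_{\delta'}$, provided $\eta G<1$. If the sign is negative, then $\varsigma(K_1-K_0)\le0$ throughout. If it is positive, then $\varsigma(K_2-K_0)\le0$ throughout. Either way, $\Delta_k\ge c_{\bK}(K^\star-K_0)^2$.

Conversely, let $\alpha=\beta^{-2}$ and $\beta\to\infty$. With probability tending to one, every neuron is an anchor and $\bK_{\theta_0}\in\cK_\delta$. Both groups are nonempty with probability $1-2^{1-m}$. On the intersection of these events, Theorem~\ref{t:scalar} applies. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{t:wide}}

Constants may now depend on $\alpha$ and $\beta$, but not on $m$, $\eta$, $\varepsilon$, or $k$. Put $\tau=\varepsilon^{1/4}$. We compare $\theta_k$ with the network $\bar\theta_k$ whose neurons are $\bar z_{j,k}=\Phi_kz_{j,0}$, where $\Phi_k$ is defined by~\eqref{eq:ref}.

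\emph{Step 1: the initialization event.} For unit vectors $u,u'\in\R^{n+p}$, consider the functions
\[
z\mapsto(u'^\top z)\,\sigma(u^\top z),\qquad z\mapsto|z|\,\sigma(2\tau|z|-|u^\top z|).
\]
Summed over the initial neurons, the first has mean $u'^\top\Sigma_zu/2$ by symmetry. The second has mean $O(\tau^2)$, because a band of width $\tau$ on the sphere has measure $O(\tau)$ and $\Sigma_z\succ0$.

Both functions are bounded by $2|z|^2$ and are $|z|^2$-Lipschitz in each of $u$ and $u'$. Apply Bernstein's inequality to $\|\theta_0\|^2$, and to both sums at each point of a $\sqrt\varepsilon$-net of pairs $(u,u')$. The net has at most $(C/\varepsilon)^{n+p}$ points, and $m\varepsilon\ge C\log m$. So, with probability at least $1-e^{-cm\varepsilon}$, we have $\|\theta_0\|\le C$ and all these sums are within $C\sqrt\varepsilon=C\tau^2$ of their means. Since $\|\Phi_k\|\le C$, on this event
\begin{equation}\label{eq:event}
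\|\mu_{\bar\theta_k}-\bar K_k\|_\infty\le C\sqrt\varepsilon,\qquad
\sum_{j:\,|u^\top z_{j,0}|\le\tau|z_{j,0}|}\!\!|z_{j,0}|^2\le C\tau
\end{equation}
for every $k$ and every unit $u$.

\emph{Step 2: activation changes.} Let $d=\bar\theta_k-\theta_k$ and $Y_k=\|d\|^2+\varepsilon$. Assume inductively that $Y_k\le\varepsilon^{3/4}$. Write $\mu=\mu_{\theta_k}$, $K=\bar K_k$, and $\nu=\|\mu-K\|_2$. By Lemma~\ref{l:rem} and~\eqref{eq:event},
\begin{equation}\label{eq:close}
\nu\le\|\mu-K\|_\infty\le C\sqrt{Y_k}<r_0,
\end{equation}
so $\mu\in\cU$.

Let $\omega$ be the remainder of Lemma~\ref{l:rem} for $\theta=\theta_k$ and $\theta'=\bar\theta_k$. Take $u$ in~\eqref{eq:event} along the first row of $\Phi_k$. That row has norm at least $c$, since $\|\Phi_k^{-1}\|\le C$. The neurons outside the sum in~\eqref{eq:event} therefore satisfy $|\bar v_{j,k}|/|\bar w_{j,k}|\le C/\tau$. Using Cauchy--Schwarz for the others,
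\[
\|\omega\|_1\le C\bigl(\|d\|^2/\tau+\sqrt\tau\|d\|\bigr)\le C\varepsilon^{1/8}\|d\|.
\]
Together with $\|\omega\|_\infty\le C\|d\|$, this gives $\|\omega\|_2^2\le C\varepsilon^{1/8}Y_k$.

\emph{Step 3: one-step comparison.} The next difference is $d-\eta E$, where
\[
E_j=\sM(g_k/2)d_j-\sM(\Gamma_j-g_k/2)z_{j,k}.
\]
Let $s_k=e^{-c\eta k}$, with $c$ from Proposition~\ref{p:linear}. By~\eqref{eq:half}, $\|E\|^2\le C(s_kY_k+\nu^2)$. By Lemmas~\ref{l:exp}(iii) and~\ref{l:rem},
\begin{align*}
\langle E,d\rangle\ge{}&-Cs_kY_k+(\Lambda_\mu-\Lambda_K)(\mu-K)\\
&-(\Lambda_\mu-\Lambda_K)(\mu_{\bar\theta_k}-K-\omega).
\end{align*}
The middle term equals $\mathcal R(K,\mu)+\mathcal R(\mu,K)$. By Lemma~\ref{l:exp}(ii) and~\eqref{eq:close}, it is at least $2c'\nu^2-C(s_k+\sqrt{Y_k})Y_k$ for a constant $c'>0$. By Lemma~\ref{l:exp}(iii) and Young's inequality, the last term has modulus at most
\[
C\nu\bigl(\sqrt\varepsilon+\|\omega\|_2+\nu\sqrt{Y_k}\bigr)\le c'\nu^2+C\varepsilon+C\varepsilon^{1/8}Y_k.
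\]
Expand $\|d-\eta E\|^2$. For $\eta\le\eta_0$, the term $-2\eta c'\nu^2$ absorbs $C\eta^2\nu^2$, and we obtain
\[
Y_{k+1}\le\bigl(1+C\eta(s_k+\varepsilon^{1/8})\bigr)Y_k+C\eta\varepsilon.
\]

\emph{Step 4: closing the induction.} We have $Y_0=\varepsilon$ and $\eta\sum_ks_k\le C$. As long as $\eta(k+1)\le\varepsilon^{-1/8}$, the recursion gives
\[
Y_{k+1}\le C\bigl(1+\eta(k+1)\bigr)\varepsilon\le C\varepsilon^{7/8}.
\]
This is at most $\varepsilon^{3/4}$ when $\varepsilon\le c$. Claim (i) follows from~\eqref{eq:close}. Claim (ii) follows from~\eqref{eq:close}, Proposition~\ref{p:linear}, and Lemma~\ref{l:exp}(i). \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{t:exact}}

Apply Proposition~\ref{p:linear} with $\beta=0$, let $C$ be its bound on $\|\Phi_k\|$, and put $R_0=1+C\sqrt{p\alpha}$. Decrease $\eta_0$ so that $\eta_0\le c_*/(1+R_0^2)$, and fix $\eta\le\eta_0$.

Call an initial point, of any width, \emph{good} if $\mu_{\theta_0}\in\cU$, if $\theta_k\in\Theta$ for all $k\ge1$, and if $\theta_k$ converges to some $\theta_\infty\in\Theta$ with $\mu_{\theta_\infty}=K^\star$ and $\|\theta_\infty\|<R_0$. By Lemma~\ref{l:trap}, a good point satisfies both conclusions of the theorem.

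\emph{Step 1: a good point with $\mu_{\theta_0}=K_0$ has a neighborhood of good points.} The update is continuous at $\theta_0$ and on $\Theta$. So nearby trajectories follow the given one for any prescribed number of steps. Choose this number so that they enter the region of attraction of Lemma~\ref{l:trap} at $\theta_\infty$, for the neighborhood $\Theta\cap\{\|\theta\|<R_0\}$.

\emph{Step 2: a good point of width $2p$.} Start from the neurons $\pm(0,\sqrt{\alpha/2}\,o_i)$, $i=1,\dots,p$. They satisfy $\sum zz^\top=\diag(0,\alpha I_p)=\Sigma_z$. Since $\sigma(y)-\sigma(-y)=y$, their images under $\Phi_k$ realize $\bar K_k$ exactly. By~\eqref{eq:half} and induction, these images are the iterates of~\eqref{eq:gd}. They converge to a realization of $K^\star$ of norm less than $R_0$.

It remains to check that the input weights $\pm\sqrt{\alpha/2}\,\Phi_k^{wv}o_i$ are nonzero for $1\le k\le\infty$. The cost has strictly decreased, so
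\[
\bar K_k-K_0=\tfrac\alpha2\Phi_k^{vv}(\Phi_k^{wv})^\top\ne0.
\]
Thus each $\ker\Phi_k^{wv}$ is a proper subspace of $\R^p$, and it does not depend on the basis. Almost every basis avoids these countably many subspaces. If $p=1$, every basis does. Fix such a basis.

\emph{Step 3: good points of width $m$.} By Steps 1 and 2, there is $\tau>0$ such that the $2p$ neurons $\pm(0,\sqrt{\alpha_{i,\pm}}\,o_i)$ form a good point whenever all $|\alpha_{i,\pm}-\alpha/2|<\tau$.

Draw the output weights by~\eqref{eq:frame} and set all $w_{j,0}=0$. Assign neuron $j$ to the class $(i_j,\operatorname{sign}\zeta_j)$, and let $\alpha_{i,\pm}$ be the sum of $\zeta_j^2$ over a class. Each sum has mean $\alpha/2$. By Bernstein's inequality, all of them are within $\tau$ of it with probability at least $1-4pe^{-c'm}$, for some $c'>0$.

Neuron $j$ is $t_j=|\zeta_j|/\sqrt{\alpha_{i,\pm}}$ times the corresponding neuron of the narrow network. Almost surely $t_j>0$, and $\sum t_j^2=1$ on each class. The two networks therefore have the same controller and the same norm. The matrix $\Gamma_j$ is unchanged by a positive rescaling of $w_j$, so this relation persists under~\eqref{eq:gd}. Hence the wide initial point is good on the event above.

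\emph{Step 4: a random first layer.} Write $w_{j,0}=\sqrt{\beta/m}\,\xi_j'$ with independent standard Gaussian vectors $\xi_j'$. On the event of Step 3, and for every value of these vectors, Step 1 places the initial point in the interior of the good set for all small $\beta$. By Fatou's lemma, there is $\beta_0(m)>0$ such that the failure probability is at most $8pe^{-c'm}$ for $\beta\le\beta_0(m)$. This is at most $e^{-c'm/2}$ for large $m$. \hfill$\blacksquare$

\section{CONCLUSIONS}

For scalar LQR, we showed that ReLU policy gradient preserves stability and converges geometrically once each half-line has one anchor neuron. This covers every Gaussian initialization scale with high probability. For vector systems with Gaussian noise, we proved stable training down to a near-$1/m$ cost gap at every scale, and exact convergence with stability at all iterations when the first layer starts small. Three questions remain open: whether exact convergence holds for vector systems at every scale, how large $\beta_0(m)$ can be taken, and whether the process noise can be removed.

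\end{document}
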